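\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\t}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ti}{_{2\to\infty}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\title{Optimal Entrywise Recovery Guarantees for Sparse PCA\\ With and Without Sparsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Principal Component Analysis (PCA) uses $n$ observations to estimate a $k$-dimensional leading eigenspace supported on $s$ of $p$ coordinates. Agterberg and Sulam (2022) showed that refitting PCA on a correctly selected support has $\ell_{2,\infty}$ error at most of order $\kappa^2\sqrt{k\log(p)/n}+\kappa^3s\log(p)/n$, where $\kappa$ is the reduced condition number. We prove that the same estimator, under weaker assumptions, has error at most of order $\sqrt{(k+\log p)/n}$, and that a rescaling removes the need for incoherence. We then drop support selection altogether. For general, non-spiked covariance matrices and arbitrary subgaussian data, a new estimator attains $\sqrt{(k+\log p)/n}+s\log(p)/n$. Our lower bounds give the minimax rate, including its dependence on the eigengap and the coherence, when the support is known, and also when it is unknown and $s$ is polynomially smaller than $\sqrt p$.
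\end{abstract}

\section{INTRODUCTION}

Principal component analysis (PCA) summarizes mean-zero observations $X_1,\dots,X_n\in\R^p$ by the matrix $U$ of the $k$ leading eigenvectors of their covariance matrix $\Sigma$. When $p$ is comparable to or larger than $n$, the sample eigenvectors can be inconsistent, and a common remedy is to assume that $U$ has only $s$ nonzero rows \citep{jl}. Optimal rates for this problem are known in Frobenius norm \citep{cmw13,vl} and, for spiked covariance matrices, in spectral norm \citep{cmw15}.

These norms say little about the loadings of an individual variable, which are better measured by the largest row norm $\|\cdot\|\ti$ \citep{ctp}. \citet{xie} studied this loss in a Bayesian treatment of the sparse spiked model. For general $\Sigma$, \citet{as} considered the estimator $\tilde U$ that refits PCA on the variables chosen by a \emph{sparsistent} algorithm, one that finds the support of $U$ with probability $1-\delta$. They assume $s\log p\ll n$, $k\lesssim\sqrt s$, incoherence of $U$, independent subgaussian coordinates after whitening, and an eigenvalue condition that includes $\lambda_{k+1}<\lambda_k/2$. Their main theorem states that, with probability at least $1-\delta-p^{-2}$, some orthogonal $W$ satisfies
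\begin{equation}\label{eq:old}
\|\tilde U-UW\|\ti\lesssim\kappa^2\sqrt{\frac{k\log p}{n}}+\kappa^3\frac{s\log p}{n},\qquad\kappa:=\frac{\lambda_1}{\lambda_k}.
\end{equation}

In this paper we determine which parts of \eqref{eq:old} are necessary. Under sparsistency, the second term and all powers of $\kappa$ can be deleted, and $k\log p$ can be replaced by $k+\log p$ (Theorem~\ref{thm:known}). Without sparsistency, incoherence or independent coordinates, a different estimator still improves on \eqref{eq:old} in the high-dimensional regime $n\lesssim p$ (Theorem~\ref{thm:unknown}). Its error contains a term $s\log(p)/n$, and we show that for sufficiently sparse $U$ no estimator avoids this term, even when $U$ is incoherent (Theorem~\ref{thm:lower}). The term therefore measures the cost of not knowing the support.

Section~\ref{sec:setup} describes the model and the estimators, and Section~\ref{sec:main} states the results. Section~\ref{sec:disc} compares them with earlier work, and Section~\ref{sec:overview} outlines the arguments. Complete proofs are in the appendices.

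\subsection{Notation}
We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $M_{j\cdot}$ for a row of $M$, and $M_{SS}$ for a principal submatrix. The $k\times k$ orthogonal group is $\mathbb O(k)$, and our loss is the pseudometric
\[
d\ti(V,U):=\min_{W\in\mathbb O(k)}\|V-UW\|\ti .
\]
The Orlicz norms are $\|\xi\|_{\psi_\alpha}:=\inf\{t>0:\E\exp(|\xi/t|^\alpha)\le2\}$. The map $\mathrm{soft}(y,\tau)$ replaces each $y_i$ by $\mathrm{sign}(y_i)(|y_i|-\tau)_+$. For positive semidefinite matrices, $A\approx_\eta B$ means $(1+\eta)\inv B\preceq A\preceq(1+\eta)B$. This relation is symmetric, keeps ordered eigenvalues within a factor $1+\eta$ of each other, and implies
\begin{equation}\label{eq:rel}
|u\t(A-B)v|\le\eta\,\|B^{1/2}u\|\,\|B^{1/2}v\|\qquad\text{for all }u,v.
\end{equation}
The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the subgaussian constant $K$ below unless stated otherwise.

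\section{SPARSE PCA WITH AND WITHOUT SPARSISTENCY}\label{sec:setup}

Let $X_1,\dots,X_n$ be independent with mean zero and common covariance $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_p\ge0$. Let $U$ be a $p\times k$ matrix of leading orthonormal eigenvectors, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and let $\hat\Sigma=n\inv\sum_iX_iX_i\t$. We also use the sample covariances $\hat\Sigma^{(1)},\hat\Sigma^{(2)},\hat\Sigma^{(3)}$ of three disjoint subsamples of size $\lfloor n/3\rfloor$.

For $k<s\le p$ and $\rho\in(0,1)$, let $\cC$ be the class of covariance matrices such that $\lambda_k>0$, $\lambda_{k+1}\le\rho\lambda_k$, and the rows of $U$ vanish outside a set $J$ with $|J|\le s$. The trailing eigenvalues may be unequal and the trailing eigenvectors may be dense. Throughout,
\[
\gamma:=1-\rho,\qquad r:=\sqrt\rho,\qquad\sigma:=r/\gamma .
\]
If $\rho=\lambda_{k+1}/\lambda_k$, then $\sigma=\sqrt{\lambda_k\lambda_{k+1}}/(\lambda_k-\lambda_{k+1})$, which does not involve $\lambda_1$. By interlacing, for every $S\supseteq J$ the matrix $\Sigma_{SS}$ has leading eigenpairs $(U,\Lambda)$, with zero rows removed, and its other eigenvalues are at most $\rho\lambda_k$.

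Algorithm~\ref{alg:known} is for use with a sparsistent selection rule. Its first output is the estimator of \citet{as}. Its second output corrects the shrinkage of the sample eigenvectors along $U$.

\begin{algorithm}[ht]
\caption{Refitting and rescaling}\label{alg:known}
\begin{algorithmic}[1]
\Require A support estimate $\hat J$, which may depend on all of the data.
\State Let $\tilde U$ be the $k$ leading eigenvectors of $\hat\Sigma_{\hat J\hat J}$, padded with zero rows.
\State Define $\tilde U_1,\tilde U_2,\tilde U_3$ in the same way from $\hat\Sigma^{(1)},\hat\Sigma^{(2)},\hat\Sigma^{(3)}$.
\State Let $\Omega$ be the symmetric part of $(\tilde U_1\t\tilde U_2)(\tilde U_3\t\tilde U_2)\inv(\tilde U_3\t\tilde U_1)$.
\State \Return $\tilde U$ and $\bar U:=\tilde U_1\Omega^{-1/2}$.
\end{algorithmic}
\end{algorithm}

Sparsistent rules exist under signal-strength conditions \citep{lv,gwl}, but no rule can detect arbitrarily small rows. Algorithm~\ref{alg:unknown} does not try to. It starts from a sparse pilot estimate, whose support may be wrong, and corrects each row separately.

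\begin{algorithm}[ht]
\caption{Rowwise correction without support recovery}\label{alg:unknown}
\begin{algorithmic}[1]
\Require $k,s,\rho$ and constants $C_1,C_2$. Put $\ell:=\log\max(p,n)$ and $T:=\lceil4\ell/\gamma\rceil$.
\State Choose $\Sigma'\in\cC$ with $\Sigma'_{SS}\approx_{\eta_0}\hat\Sigma^{(1)}_{SS}$ for all $|S|\le2s$, where $\eta_0:=C_1\sqrt{s\ell/n}$.
\State Let $(V,\Lambda')$ be its $k$ leading eigenpairs. Put $Q:=I-VV\t$, $\mu:=r\lambda_k(\Sigma')$, $R:=\mu(\Lambda')\inv$.
\State Put $\hat\Gamma:=Q\hat\Sigma^{(2)}V(V\t\hat\Sigma^{(2)}V)\inv$.
\State From the third subsample take disjoint batches of sizes $n_t:=\lceil\gamma nr^{t/2}/32\rceil$, $0\le t<T$, with sample covariances $\hat S_t$. Put $\hat D_t:=Q\hat S_tQ/\mu$.
\State For each $j\le p$, start from $y_0:=e_j$ and compute $m_0,\dots,m_T$ by
\[
m_t:=\mathrm{soft}(y_t,\tau_t),\qquad y_{t+1}:=y_t-m_t+\hat D_tm_t,\qquad\tau_t:=C_2\,r^{(3-t)/2}\sqrt{t\ell/(\gamma n)} .
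\]
\State \Return $\hat U$ with rows $\hat U_{j\cdot}:=V_{j\cdot}+\sum_{t=0}^Tm_t\t\hat\Gamma R^t$, using the $m_t$ computed for $j$.
\end{algorithmic}
\end{algorithm}

In both algorithms, an output that is undefined is set to zero. The constraints in Step 1 of Algorithm~\ref{alg:unknown} are semialgebraic, so a measurable choice exists, and our analysis applies to any such choice.

\section{MAIN RESULTS}\label{sec:main}

Both upper bounds use the following two assumptions.

\begin{assumption}[Sparsity and Eigengap]\label{a:gap}
$\Sigma\in\cC$.
\end{assumption}

This places no restriction on $\kappa$, and $\rho$ may tend to zero or to one.

\begin{assumption}[Tails]\label{a:tail}
$\|v\t X_i\|_{\psi_2}\le K\|\Sigma^{1/2}v\|$ for all $v\in\R^p$ and all $i$.
\end{assumption}

The next two assumptions come from \citet{as}, and only Theorem~\ref{thm:known} needs them. The first implies Assumption~\ref{a:tail} after enlarging $K$ by an absolute factor.

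\begin{assumption}[Independent Coordinates]\label{a:ind}
$X_i=\Sigma^{1/2}Y_i$, where $Y_i$ has independent coordinates with mean zero, variance one and $\psi_2$ norm at most $K$.
\end{assumption}

\begin{assumption}[Sparsistency]\label{a:sp}
$\p(\hat J=J)\ge1-\delta$.
\end{assumption}

\begin{theorem}\label{thm:known}
Suppose Assumptions \ref{a:gap}--\ref{a:sp} hold, $x\ge1$, and $s+x+\log n\le c\gamma^2n$ for a sufficiently small $c$. With probability at least $1-\delta-e^{-x}$, the outputs of Algorithm~\ref{alg:known} satisfy
\begin{align}
d\ti(\tilde U,U)&\lesssim\sigma\sqrt{\frac{k+\log s+x}{n}}+\sigma^2\frac sn\|U\|\ti,\label{eq:main1}\\
d\ti(\bar U,U)&\lesssim\sigma\sqrt{\frac{k+\log s+x}{n}}.\label{eq:main2}
\end{align}
If $\|U\|\ti\lesssim\sqrt{k/s}$, the last term of \eqref{eq:main1} can be dropped.
\end{theorem}

The assumptions behind \eqref{eq:old} include this incoherence condition, and they allow $\rho=1/2$ and $x=2\log p$. For the same estimator and with the same probability, \eqref{eq:old} therefore improves to
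\[
d\ti(\tilde U,U)\lesssim\sqrt{\frac{k+\log p}{n}} .
\]

Our second result requires neither sparsistency nor independent coordinates.

\begin{theorem}\label{thm:unknown}
There are constants $C_1,C_2,c$ such that, if Assumptions \ref{a:gap} and \ref{a:tail} hold and $s\ell\le c\gamma^2n$, then with probability at least $1-p^{-2}$ the output of Algorithm~\ref{alg:unknown} satisfies
\[
d\ti(\hat U,U)\lesssim\sigma\sqrt{\frac{k+\ell}{n}}+\big(\sqrt\rho+\|U\|\ti\big)\,\sigma^2\,\frac{s\ell}{n}.
\]
\end{theorem}

For the lower bounds, let $\cC(\omega)$ consist of the $\Sigma\in\cC$ with $\|U\|\ti\le\omega$. Let $\cC_0(\omega)$ be the subclass with the known set $J=\{1,\dots,s\}$, on which Assumption~\ref{a:sp} holds trivially.

\begin{theorem}\label{thm:lower}
There are absolute constants $s_0$ and $c>0$ with the following property. Let $s\ge s_0$, $3\sqrt{k/s}\le\omega\le1$, $s\log p\le\gamma^2n$, and $X_i\sim N(0,\Sigma)$. Let $\check U\in\R^{p\times k}$ be any estimator.
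\begin{enumerate}
\item[(a)] For some $\Sigma\in\cC_0(\omega)$, with probability at least $1/4$,
\[
d\ti(\check U,U)\ge c\,\sigma\sqrt{\frac{k+\log s}{n}}.
\]
\item[(b)] For some $\Sigma\in\cC(\omega)$, with probability at least $1/4$,
\[
d\ti(\check U,U)\ge c\min\bigg\{\omega,\ \sigma\sqrt{\frac{k+\log p}{n}}+(\sqrt\rho+\omega)\,\sigma^2\,\frac{s\log(1+p/s^2)}{n}\bigg\}.
\]
\end{enumerate}
\end{theorem}

Part (a) matches \eqref{eq:main2} with $x$ constant. Part (b) matches the better of $\hat U$ and the zero matrix whenever $p\ge\max(s^{2+a},n^a)$ for a fixed $a>0$. In that range, under the conditions of Theorems~\ref{thm:unknown} and \ref{thm:lower}, the minimax rate in probability over $\cC(\omega)$ is
\begin{equation}\label{eq:rate}
\min\bigg\{\omega,\ \sigma\sqrt{\frac{k+\log p}{n}}+(\sqrt\rho+\omega)\,\sigma^2\,\frac{s\log p}{n}\bigg\},
\end{equation}
up to constants depending on $a$ and $K$.

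\section{DISCUSSION}\label{sec:disc}

The improvement over \eqref{eq:old} can be polynomial in $n$ even when $\kappa=1$. Take $k=1$, $\rho=1/4$, $s\asymp n^{3/4}$, $p=n^3$ and $\omega=3/\sqrt s\asymp n^{-3/8}$. The bound \eqref{eq:old} is of order $n^{-1/4}\log n$, which exceeds every entry of $U$. Theorem~\ref{thm:known} gives $\sqrt{\log(n)/n}=o(\omega)$. Without sparsistency the rate \eqref{eq:rate} equals $\omega$. Thus no estimator then improves on the zero vector by more than a constant factor, although consistent estimation in Euclidean norm is possible.

The closest predecessor of Theorem~\ref{thm:known}, apart from \eqref{eq:old}, is \citet{kl}. For Gaussian data and a simple eigenvalue, they bound the $\ell_\infty$ distance from a sample eigenvector to a multiple of the population eigenvector, and they estimate that multiple by sample splitting. The Gaussian case $k=1$ of Theorem~\ref{thm:known} is essentially their result applied to $\hat\Sigma_{JJ}$, and $\bar U$ is a matrix version of the three-sample correction of \citet{kln}. What Theorem~\ref{thm:known} adds is non-Gaussian data, growing rank and arbitrarily spread leading eigenvalues, with no loss in the rate. Other fine-grained results treat individual eigenvectors in spiked models \citep{lcpc,agt}, incoherent low-rank models with bounds that depend on the condition number \citep{clcpc}, or coherence-free estimation in rank-one denoising \citep{yl}.

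The closest predecessor of Theorem~\ref{thm:unknown} is the debiased estimator of \citet{jvdg}. They prove asymptotic normality for $k=1$, assuming that both the eigenvector and the columns of an inverse Hessian have sparsity $o(\sqrt n/\log p)$. Theorem~\ref{thm:unknown} gives no limiting distribution, but it allows any rank, a dense inverse Hessian, and $s$ up to order $n/\log p$. Rates of the form $n^{-1/2}+s\log(p)/n$ are known for an entry of a sparse precision matrix \citep{rszz} and for a regression coefficient \citep{cg}, and we adapt the mixture argument of those papers. The term $\sqrt\rho\,\sigma^2s\log(p)/n$ in \eqref{eq:rate}, which persists under incoherence, arises in our construction from correlations among the trailing directions. A spiked model has no such correlations.

Some questions remain open. Our bounds for unknown support need not match when $s\ge p^{1/2-o(1)}$ and the second term dominates. Algorithm~\ref{alg:unknown} takes $s$, $\rho$ and $K$ as known. Its first step is an exhaustive search, although the remaining steps take polynomial time; the hardness results of \citet{br} suggest that an efficient pilot may not exist when $n\ll s^2$. Finally, the columns of $\bar U$ and $\hat U$ need not be orthonormal.

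\section{OVERVIEW OF THE PROOFS}\label{sec:overview}

We avoid the condition number by measuring every perturbation relative to $\Sigma$. The first lemma is standard.

\begin{lemma}[Relative Concentration]\label{lem:conc}
Under Assumption~\ref{a:tail}, let $L\in\R^{p\times d}$ be fixed, $x\ge1$ and $d+x\le cn$. With probability at least $1-2e^{-x}$, we have $L\t\hat\Sigma L\approx_\eta L\t\Sigma L$ for $\eta=C\sqrt{(d+x)/n}$.
\end{lemma}

The second is a weighted $\sin\Theta$ bound in the spirit of relative perturbation theory \citep{li}.

\begin{lemma}[Weighted Spectral Proximity]\label{lem:pert}
Let $M\approx_\eta M'$ with $\eta\le\gamma/2$, $\lambda_k(M)=1$, and all later eigenvalues of $M$ at most $\rho$. Let $(U,\Lambda)$ be the $k$ leading eigenpairs of $M$, and let $V$ hold the $k$ leading eigenvectors of $M'$. Put $N:=(I-VV\t)U$ and $b:=(1+\eta)\rho$. Then
\[
\|(I-UU\t)V\|=\|N\|\le\|N\Lambda^{1/2}\|\lesssim\sigma\eta,\qquad\|N(\Lambda-bI)^{1/2}\|^2\lesssim\rho\eta^2/\gamma .
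\]
\end{lemma}

The main step for Theorem~\ref{thm:known} shows that, in any fixed direction, the part of $\tilde U$ orthogonal to $U$ has a size that does not depend on $s$.

\begin{proposition}[Fixed Directions]\label{prop:lin}
Suppose Assumptions \ref{a:gap}--\ref{a:ind} hold, $x\ge1$ and $s+x+\log n\le c\gamma^2n$. Let $\tilde U$ be computed on the true set $J$, and let $L$ be a fixed matrix with at most $k$ columns and $\|L\|\le1$. With probability at least $1-3e^{-x}$,
\[
\|L\t(I-UU\t)\tilde U\|\lesssim\sigma\sqrt{(k+x)/n}.
\]
\end{proposition}

For Gaussian data, the projections of $X_i$ onto $U$ and onto its complement are independent. In general they are only uncorrelated. We write the matrix above as a contour integral and apply the leave-one-out martingale decomposition familiar from random matrix theory \citep{bs}. The mean of the integrand is governed by the fluctuation of a quadratic form, which has order $\sqrt s/n$, rather than by its size $s/n$. This is why the second term of \eqref{eq:old} disappears.

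For Theorem~\ref{thm:unknown}, we write the span of $U$ as the range of $V+\Theta$. Up to a small error, $\Theta$ solves a linear equation $\Theta=\Gamma+D\Theta R$, so its $j$th row is close to $\sum_t(D^te_j)\t\Gamma R^t$. The vectors $D^te_j$ may be dense, in which case they cannot be estimated consistently. Since $\Theta$ is sparse, however, it suffices to find weights $m_t$ that obey their recursion up to a small $\ell_\infty$ error. This principle underlies the debiased Lasso of \citet{jm}. Our weights come from a linearized Bregman, or dual averaging, iteration \citep{yogd,xiao} on fresh batches. The iteration carries forward whatever the threshold removes, so the thresholding errors telescope, and this gives the sharp dependence on the eigengap.

The square-root terms in Theorem~\ref{thm:lower} follow from Fano's inequality, as in \citet{vl} and \citet{cmw13}. For the remaining term, we couple a leading eigenvector to one fixed coordinate through an undetectable sparse direction.

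\appendix

\section{Proofs of Theorems \ref{thm:known}, \ref{thm:unknown} and \ref{thm:lower}}

This appendix derives the theorems from intermediate results, which are proved in Appendix~\ref{app:lem}. The standard facts (F1)--(F5) are stated in Appendix~\ref{app:back}. In all proofs of upper bounds we rescale so that $\lambda_k=1$.

\subsection{Proof of Theorem \ref{thm:known}}

Run Algorithm~\ref{alg:known} with $J$ in place of $\hat J$. This changes the outputs with probability at most $\delta$, and it makes $\tilde U_1,\tilde U_2,\tilde U_3$ independent. Set $\tilde U_0:=\tilde U$ and decompose
\[
\tilde U_a=UO_a+N_a,\qquad O_a:=U\t\tilde U_a,\qquad a=0,1,2,3 .
\]
Put $x':=x+\log(30s)$ and $\Delta:=\sigma\sqrt{(k+x')/n}$. With probability at least $1-(17+12s)e^{-x'}\ge1-e^{-x}$,
\begin{equation}\label{eq:three}
\|N_a\|\lesssim\sigma\sqrt{\frac{s+x'}{n}},\quad\|N_a\|\ti\lesssim\Delta\quad(0\le a\le3),\qquad\|N_a\t N_b\|\lesssim\Delta\quad(1\le a<b\le3).
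\end{equation}
The first bound follows from Lemmas~\ref{lem:conc} and \ref{lem:pert}. The second is Proposition~\ref{prop:lin} with $L=e_j$ for each $j\in J$. The third is Proposition~\ref{prop:lin} with $L=N_a$, applied conditionally on subsample $a$. Since $\sigma\le1/\gamma$, all three bounds can be made smaller than any given constant by decreasing $c$.

Let $W_a:=O_a(O_a\t O_a)^{-1/2}\in\mathbb O(k)$. From $O_a\t O_a=I-N_a\t N_a$, the singular values of $O_a$ lie in $[1-\|N_a\|^2,1]\subset[1/2,1]$. Hence
\[
\|\tilde U-UW_0\|\ti\le\|N_0\|\ti+\|U\|\ti\|N_0\|^2 .
\]
This gives \eqref{eq:main1}, because $\sigma^2x'/n\le\Delta^2\le\Delta$. If $\|U\|\ti\lesssim\sqrt{k/s}$, the last term of \eqref{eq:main1} is at most a constant times $\sigma\sqrt{k/n}\cdot\sigma\sqrt{s/n}\le\sigma\sqrt{k/n}$.

For \eqref{eq:main2}, note that $\tilde U_a\t\tilde U_b=O_a\t O_b+N_a\t N_b$ and
\[
(O_1\t O_2)(O_3\t O_2)\inv(O_3\t O_1)=O_1\t O_1 .
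\]
The three factors and their inverses have norm at most $4$, so \eqref{eq:three} gives $\|\Omega-O_1\t O_1\|\lesssim\Delta$. The inverse square root is Lipschitz in spectral norm on $\{A\succeq I/8\}$. Therefore
\[
\bar U-UW_1=UO_1\big(\Omega^{-1/2}-(O_1\t O_1)^{-1/2}\big)+N_1\Omega^{-1/2}
\]
has $2\to\infty$ norm at most $C\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}

The batches fit in the third subsample, because $1-\sqrt r\ge\gamma/4$ gives $\sum_tn_t\le n/8+T\le n/4$.

Apply Lemma~\ref{lem:conc} with $x=(2s+3)\ell$ to each of the at most $p^{2s}$ coordinate sets of size $\min(2s,p)$. For large $C_1$, the true $\Sigma$ is feasible in Step 1 with probability at least $1-2e^{-3\ell}$. We condition on a first subsample for which this holds. Let $S$ be the union of the row supports of $U$ and $V$. Then $|S|\le2s$ and
\begin{equation}\label{eq:pilot}
\Sigma'_{SS}\approx_\eta\Sigma_{SS},\qquad\eta:=3\eta_0 .
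\end{equation}
The ratio $\eta/\gamma$ is as small as we wish when $c$ is small. Define
\[
\eps:=\sigma\sqrt{s\ell/n},\qquad A:=V\t\Sigma V,\qquad\Gamma:=Q\Sigma VA\inv,\qquad D:=Q\Sigma Q/\mu,\qquad\Theta:=U(V\t U)\inv-V .
\]
Note that $\eps\le\sqrt c\,r$ and $0\preceq R\preceq rI$. The first lemma gives the linear equation for $\Theta$.

\begin{lemma}[Linearization]\label{lem:lin}
The matrices above are well defined, and $\Theta$ vanishes outside the rows in $S$. Moreover $\|\Theta\|\lesssim\eps$, $\|A\inv\|\lesssim1$, $\|Q\Sigma Q\|\le2\rho$, $\|D\|\le\min(1,2r)$, and
\begin{equation}\label{eq:sylv}
\Theta=\Gamma+D\Theta R+\cE,\qquad\|\cE\|\lesssim\gamma r\eps^2 .
\end{equation}
\end{lemma}

The next lemma controls the weights. For a given $j$, define
\[
\bar y_t:=e_j-(I-D)\sum_{i<t}m_i\quad(0\le t\le T+1),\qquad g_t:=\bar y_t-m_t\quad(0\le t\le T).
\]

\begin{lemma}[The Weights]\label{lem:w}
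For large $C_2$, with probability at least $1-2e^{-3\ell}$, all $j\le p$ and $t\le T$ satisfy
\[
\|g_t\|_\infty\le2\tau_t,\qquad\sum_{i\le t}\|m_i\|^2\le4(t+1).
\]
\end{lemma}

\begin{lemma}[The Matrix $\hat\Gamma$]\label{lem:reg}
For fixed $m\in\R^p$, with probability at least $1-2e^{-5\ell}$,
\[
\|m\t(\hat\Gamma-\Gamma)\|\lesssim r\|m\|\sqrt{(k+\ell)/n}.
\]
\end{lemma}

The $p(T+1)\le e^{2\ell}$ weight vectors are independent of the second subsample, so Lemma~\ref{lem:reg} applies to all of them by a union bound. The total failure probability is at most $6e^{-3\ell}\le p^{-2}$, and we work on the complementary event.

\medskip\noindent\textbf{Expanding the error.}
Fix $j$. By definition, $m_t=\bar y_t-g_t$ and $Dm_t=\bar y_{t+1}-g_t$. Hence \eqref{eq:sylv} gives
\[
m_t\t\Gamma R^t=\bar y_t\t\Theta R^t-\bar y_{t+1}\t\Theta R^{t+1}-g_t\t\Theta R^t(I-R)-m_t\t\cE R^t .
\]
Sum over $t$ and use $\bar y_0=e_j$ and $g_0=0$. This yields $\hat U_{j\cdot}-(V+\Theta)_{j\cdot}=E_1-E_2-E_3$, where
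\[
E_1:=\sum_{t=0}^Tm_t\t(\hat\Gamma-\Gamma-\cE)R^t,\qquad E_2:=\sum_{t=1}^Tg_t\t\Theta R^t(I-R),\qquad E_3:=\bar y_{T+1}\t\Theta R^{T+1}.
\]

\noindent\textbf{Bounding the three terms.}
Lemma~\ref{lem:w} and Cauchy--Schwarz give $\sum_{i\le t}\|m_i\|\le2(t+1)$. By summation by parts and $r\le1-\gamma/2$,
\[
\sum_{t\le T}r^t\|m_t\|\le2(1-r)\sum_{t\ge0}(t+1)r^t\le4/\gamma .
\]
Lemmas~\ref{lem:lin} and \ref{lem:reg} now give $\|E_1\|\lesssim\sigma\sqrt{(k+\ell)/n}+r\eps^2$.

Since $\Theta$ has at most $2s$ nonzero rows, $\|g_t\t\Theta\|\lesssim\sqrt s\,\tau_t\eps$. By (F1) with exponent $(t-1)/4$, we have $\|R^t(I-R)\|\le4r^{(3t+1)/4}/t$ for $t\ge1$. Using (F1) again,
\[
\|E_2\|\lesssim r^2\eps\sqrt{\frac{s\ell}{\gamma n}}\sum_{t\ge1}\frac{r^{(t-1)/4}}{\sqrt t}\lesssim\frac{r^2\eps}{\gamma}\sqrt{\frac{s\ell}{n}}=r\eps^2 .
\]
Finally, $\|\bar y_{T+1}\|\le2T+3\le n$ and $r^T\le e^{-2\ell}\le n^{-2}$, so $\|E_3\|\lesssim\eps/n\le\sigma/n$.

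\medskip\noindent\textbf{Combining the bounds.}
Since $V\t\Theta=0$, we have $(V+\Theta)\t(V+\Theta)=I+\Theta\t\Theta$. The singular values of $(V\t U)\inv$ therefore lie in $[1,1+\|\Theta\|^2]$. If $W$ is its orthogonal polar factor, then
\[
\|V+\Theta-UW\|\ti\le\|U\|\ti\|(V\t U)\inv-W\|\lesssim\|U\|\ti\,\eps^2 .
\]
Adding the bounds on $E_1,E_2,E_3$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The hypotheses imply $s\ge9k$. Choose $k$ disjoint blocks of size $\lfloor s/(4k)\rfloor\ge s/(8k)$ in $\{3,\dots,s\}$, and let $b_1,\dots,b_k$ be their indicator vectors normalized to unit length. Let $U_0$ have columns
\[
u_1:=\tfrac\omega2e_1+\sqrt{1-\omega^2/4}\;b_1,\qquad u_i:=b_i\quad(2\le i\le k).
\]
Then $\|U_0\|\ti<\omega$. Let $q=s$ for part (a) and $q=p$ for part (b). Let $\cI$ be the set of indices in $\{3,\dots,q\}$ outside the blocks, so that $|\cI|\ge q/2$. Put $d:=\lfloor s/3\rfloor\ge k$ and $h:=\gamma/\rho$. Every leading subspace below is supported on at most $2+s/4+d\le s$ rows. We write $c_1$ for a small absolute constant.

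\medskip\noindent\textbf{The square-root terms.}
For $\Theta\in\R^{p\times k}$ supported on rows in $\cI$ with $\|\Theta\|\le1$, define
\[
U_\Theta:=(U_0+\Theta)(I+\Theta\t\Theta)^{-1/2},\qquad P_\Theta:=N(0,I+hU_\Theta U_\Theta\t)^{\otimes n}.
\]
The eigenvalue ratio is $1/(1+h)=\rho$, and the rows of $U_\Theta$ are no longer than those of $U_0+\Theta$. The Gaussian formula for the Kullback--Leibler divergence gives
\[
\mathrm{KL}(P_\Theta\|P_0)=\frac{nh^2}{2(1+h)}\|(I-U_0U_0\t)U_\Theta\|_F^2\le\frac{n\|\Theta\|_F^2}{2\sigma^2}.
\]

First, for each $j\in\cI$, let $\Theta$ have the single nonzero entry $\Theta_{j1}=a$, where $a^2=\sigma^2\log|\cI|/(2n)\le1/s$. Row $j$ of $U_\Theta$ has norm at least $a/2$, and it vanishes under the other hypotheses. Row norms are invariant under $\mathbb O(k)$, so the hypotheses are $a/2$-separated in $d\ti$. The divergences are at most $\frac14\log|\cI|$, and (F4) gives a lower bound of order $\sigma\sqrt{\log(q)/n}$.

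Second, let $\Theta$ have entries $\pm a$ on $d$ fixed rows of $\cI\cap\{1,\dots,s\}$, where now $a=c_1\sigma/\sqrt n\le1/\sqrt s$. By (F3), at least half of these matrices satisfy $\|\Theta\|\le Ca\sqrt d\le1$, and a Hamming ball of radius $dk/4$ contains a fraction at most $e^{-dk/8}$ of all of them. Greedy selection gives at least $e^{dk/16}\ge16$ matrices of norm at most one, with pairwise Frobenius distances at least $a\sqrt{dk}$. For two of them, the matrix $\Pi:=I-U_0U_0\t-\Theta'U_0\t$ satisfies
\[
\|\Pi\|\le2,\qquad\Pi U_{\Theta'}=0,\qquad\Pi U_\Theta=(\Theta-\Theta')(I+\Theta\t\Theta)^{-1/2}.
\]
Thus $\|U_\Theta-U_{\Theta'}W\|_F\ge a\sqrt{dk}/3$ for every $W\in\mathbb O(k)$. At most $s$ rows of this difference are nonzero, so $d\ti(U_\Theta,U_{\Theta'})\gtrsim a\sqrt k$. The divergences are at most $c_1^2dk/2\le dk/64$, and (F4) gives a lower bound of order $\sigma\sqrt{k/n}$.

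This proves (a) and gives the square-root term in (b). In (a), a common, arbitrarily small rotation of $\R^J$ makes every row in $J$ nonzero under every hypothesis, so the bound also holds if $J$ must be the exact support.

\medskip\noindent\textbf{The second-order term: construction.}
Put $\lambda:=1+2h=2/\rho-1$, $\Sigma_*:=I+2hU_0U_0\t$, and
\[
\beta^2:=c_1\min\bigg\{\frac{d\log(1+|\cI|/d^2)}{n},\ \frac{\omega}{r\sigma^2}\bigg\}\le c_1\gamma^2 .
\]
Let $v$ be the unit-length indicator vector of a uniformly random $d$-subset of $\cI$. With $u:=u_1+e_2$, define
\[
\Delta_v:=\beta(uv\t+vu\t),\qquad\Sigma_v:=\Sigma_*^{1/2}(I+\Delta_v)\Sigma_*^{1/2}\succ0 .
\]
On unit vectors, the quadratic form of $\Sigma_v$ equals $\lambda$ in the span of $U_0$, and is at most $1+\beta\le1+\gamma=\rho\lambda$ in its orthogonal complement. So $\Sigma_v$, like $\Sigma_*$, satisfies the eigengap condition. Its leading eigenvectors $U_v$ are $u_2,\dots,u_k$ and $\alpha_1u_1+\alpha_2v+\alpha_3e_2$, where $\alpha$ is the positive unit leading eigenvector of
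\[
\begin{pmatrix}\lambda&\beta\sqrt\lambda&0\\\beta\sqrt\lambda&1&\beta\\0&\beta&1\end{pmatrix}.
\]
Write the corresponding eigenvalue as $1+g$. The off-diagonal part has norm $\beta\sqrt{2/\rho}\le h$, so $2h\le g\le3h$. The last two eigenvector equations give
\[
\alpha_2=\frac{\beta\sqrt\lambda\,\alpha_1}{g-\beta^2/g},\qquad\alpha_3=\frac{\beta\alpha_2}{g}.
\]
Now $\sqrt\lambda/h\asymp\sigma$, $1/h=r\sigma$ and $\sigma\beta\le\sqrt{c_1}$. For small $c_1$ it follows that $\alpha_1\ge1/2$, $\alpha_2\asymp\sigma\beta$ and $\alpha_3\asymp r\sigma^2\beta^2$. In particular $\alpha_3\le\omega$ and $\alpha_2/\sqrt d\le\omega$, so $\Sigma_v\in\cC(\omega)$.

Compare the norms of rows $1$ and $2$ in $U_v$ and in $U_0$. Since $1-\alpha_1\ge\alpha_2^2/2$,
\begin{equation}\label{eq:sep}
d\ti(U_v,U_0)\ge\max\big\{\tfrac\omega2(1-\alpha_1),\,\alpha_3\big\}\gtrsim(\omega+r)\sigma^2\beta^2 .
\end{equation}

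\noindent\textbf{The second-order term: indistinguishability.}
Let $P_*:=N(0,\Sigma_*)^{\otimes n}$ and $\bar P:=\E_vN(0,\Sigma_v)^{\otimes n}$. Let $v'$ be an independent copy of $v$, and let $\nu:=d\,v\t v'$ be the overlap of their supports. We have $\Delta_v\Delta_{v'}=\beta^2\big((v\t v')uu\t+2v(v')\t\big)$. Gaussian integration and (F5) therefore give
\begin{align*}
1+\chi^2(\bar P\|P_*)&=\E\det(I-\Delta_v\Delta_{v'})^{-n/2}=\E(1-2\beta^2\nu/d)^{-n}\le\E e^{4n\beta^2\nu/d}\\
&\le\exp\bigg\{\frac{d^2}{|\cI|}\Big[\big(1+|\cI|/d^2\big)^{4c_1}-1\Big]\bigg\}\le e^{4c_1}\le2 .
\end{align*}
By (F4), every estimator has error at least half the separation in \eqref{eq:sep}, with probability at least $1/4$, under $\Sigma_*$ or under some $\Sigma_v$. Since $|\cI|/d^2\ge p/s^2$, that separation is at least a constant times
\[
\min\big\{\omega,\ (\omega+r)\sigma^2s\log(1+p/s^2)/n\big\}.
\]
Taking the largest of the three lower bounds proves (b). \qed

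\section{Proofs of Intermediate Results}\label{app:lem}

\subsection{Proofs of Lemmas \ref{lem:conc} and \ref{lem:pert}}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The vectors $L\t X_i$ lie in the range of $L\t\Sigma L$ almost surely. After whitening on this range, they are independent, isotropic and $K$-subgaussian in dimension at most $d$. The claim follows from (F3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
The equality holds because both sides are the sine of the largest principal angle. Put $Q:=I-VV\t$ and $M'_\perp:=QM'=QM'Q$. Then $\|M'_\perp\|\le b\le1-\gamma/2$, and
\[
N\Lambda=QMU=M'_\perp N+E\Lambda^{1/2},\qquad E:=Q(M-M')U\Lambda^{-1/2}.
\]
By \eqref{eq:rel}, $\|E\|\le\eta\|M^{1/2}Q\|\le\eta\sqrt{(1+\eta)b}\le2\eta r$. Since $\Lambda\succeq I$, iterating the identity gives
\[
N=\sum_{t\ge0}(M'_\perp)^tE\Lambda^{-t-1/2}.
\]
Hence $\|N\Lambda^{1/2}\|\le\|E\|/(1-b)\le4\sigma\eta$. The same series and (F1) give
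\[
\|N(\Lambda-bI)^{1/2}\|\le\|E\|\sum_{t\ge0}\max_{0\le y\le b}y^t\sqrt{1-y}\le\|E\|\sum_{t\ge0}\frac{b^{t/2}}{\sqrt{t+1}}\lesssim\frac{\eta r}{\sqrt\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:lin}}

We restrict all vectors and matrices to $J$ and omit this from the notation. Put
\[
P:=I-UU\t,\quad z_i:=PX_i,\quad f_i:=\Lambda^{-1/2}U\t X_i,\quad Z:=\frac1n\sum_iz_iz_i\t,\quad F:=\frac1n\sum_iz_if_i\t .
\]
Then $\E z_if_i\t=0$, $\E f_if_i\t=I$ and $\|\E z_iz_i\t\|\le\rho$. Let $\hat\Sigma_i,Z_i,F_i$ denote $\hat\Sigma,Z,F$ with the $i$th summand deleted. With $\eta:=\gamma/16$, define the events
\[
\cG_i:=\{\hat\Sigma_i\approx_\eta\Sigma\},\qquad\cG:=\{\hat\Sigma\approx_\eta\Sigma\}\cap\bigcap_{i=1}^n\cG_i .
\]
Apply Lemma~\ref{lem:conc} with deviation parameter $c'\gamma^2n$, for a small constant $c'$. The normalization $(n-1)/n$ is harmless because $1/n\le c\gamma$. For $c$ small relative to $c'$, we obtain
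\begin{equation}\label{eq:bad}
\p(\cG^c)\le2(n+1)e^{-c'\gamma^2n}\le n^{-2}e^{-x}.
\end{equation}

\noindent\textbf{A contour integral.}
Let $N:=P\tilde U$, and let $\tilde\Lambda$ hold the $k$ leading eigenvalues of $\hat\Sigma$. Multiplying $\hat\Sigma\tilde U=\tilde U\tilde\Lambda$ by $P$ gives
\[
N\tilde\Lambda-ZN=F\Psi\tilde\Lambda^{1/2},\qquad\Psi:=\Lambda^{1/2}U\t\tilde U\tilde\Lambda^{-1/2}.
\]
On $\cG$ we have $U\Lambda U\t\preceq\Sigma\preceq(1+\eta)\hat\Sigma$, so $\|\Psi\|\le2$. Put $\zeta_0:=(1+\rho)/2$. On $\cG$ we also have $\|Z\|\le\zeta_0-\gamma/4$ and $\tilde\Lambda\succeq(\zeta_0+\gamma/4)I$. Diagonalizing $Z$ and taking residues shows that
\[
N=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\zeta_0}(\zeta I-Z)\inv F\,\Psi\,\tilde\Lambda^{1/2}(\tilde\Lambda-\zeta I)\inv\,d\zeta .
\]
Write $\zeta=\zeta_0e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and put $w:=(\gamma+|\theta|)\inv$. For $u\ge0$ with $|u-\zeta_0|\ge\gamma/4$,
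\[
|\zeta-u|^2=(\zeta_0-u)^2+4\zeta_0u\sin^2(\theta/2)\gtrsim(1+u)^2/w^2 ,
\]
as one checks separately for $u\le1/4$, $1/4<u<2$ and $u\ge2$. So on $\cG$, both $G:=(\zeta I-Z)\inv$ and $\tilde\Lambda^{1/2}(\tilde\Lambda-\zeta I)\inv$ have norm at most $Cw$. With $H:=L\t GF$, on $\cG$ we get
\begin{equation}\label{eq:int}
\|L\t N\|\lesssim\int_{-\pi}^\pi w\,\|H\|\,d\theta,\qquad\text{where}\quad\int_{-\pi}^\pi(w+w^2)\,d\theta\lesssim\frac1\gamma .
\end{equation}

\noindent\textbf{Leaving one observation out.}
Fix $\theta$. Let $G_i:=(\zeta I-Z_i)\inv$ on $\cG_i$, and $G_i:=0$ otherwise. Put $H_i:=L\t G_iF_i$ and $q_i:=z_i\t G_iz_i/n$. The matrices $G_i,F_i,H_i$ are independent of $X_i$. On $\cG_i$, \eqref{eq:rel} gives $\|F_i\|\le\eta r$. Therefore we always have
\[
\|G_i\|\le\min(Cw,4/\gamma),\qquad\|H_i\|\le\|G_iF_i\|\le r .
\]
On $\cG$, $\|z_i\|^2/n=\|Z-Z_i\|\le2\eta\rho\le\gamma/8$, so $|q_i|\le1/2$. The Sherman--Morrison formula then gives, on $\cG$,
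\begin{equation}\label{eq:sm}
H=\frac1n\sum_{i=1}^n\frac{L\t G_iz_if_i\t}{1-q_i},\qquad H-H_i=\frac{L\t G_iz_i\,(z_i\t G_iF_i+f_i\t)}{n(1-q_i)} .
\end{equation}
Let $\mathbb D_i:=\E[\,\cdot\mid X_1,\dots,X_i]-\E[\,\cdot\mid X_1,\dots,X_{i-1}]$. Since $\mathbb D_iH_i=0$, we can write $H\one_\cG=M_0+M_1-M_2$, where
\[
M_0:=\E[H\one_\cG],\qquad M_1:=\sum_i\mathbb D_i[(H-H_i)\one_\cG],\qquad M_2:=\sum_i\mathbb D_i[H_i\one_{\cG^c}] .
\]
In the next two steps, $a$ and $b$ are fixed real unit vectors, and real and imaginary parts are treated separately.

\medskip\noindent\textbf{The mean $M_0$.}
Put $\phi_i:=(a\t L\t G_iz_i)(f_i\t b)$ and $\bar q_i:=\E[q_i\mid G_i]$. Then $|\bar q_i|\le4s/(\gamma n)\le1/2$ and $\|\phi_i\|_{L^2}\lesssim rw$. Because $\E z_if_i\t=0$, we have $\E[\phi_i/(1-\bar q_i)]=0$. Subtracting this and using Cauchy--Schwarz,
\[
\bigg|\E\frac{\phi_i\one_\cG}{1-q_i}\bigg|\le4\|\phi_i\|_{L^2}\|q_i-\bar q_i\|_{L^2}+2\|\phi_i\|_{L^2}\,\p(\cG^c)^{1/2}.
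\]
By Assumption~\ref{a:ind}, $z_i=\Xi Y_i$ for a fixed matrix $\Xi$ of rank at most $s$ with $\|\Xi\|\le1$. Independence of the coordinates gives $\mathrm{Var}(Y_i\t MY_i)\lesssim\|M\|_F^2$ for any fixed $M$, by expanding the square. Taking $M=\Xi\t G_i\Xi$, conditionally on $G_i$, yields
\[
\|q_i-\bar q_i\|_{L^2}\lesssim\frac{\sqrt s}{\gamma n}\le\frac1{\sqrt n}.
\]
Together with \eqref{eq:bad} and \eqref{eq:sm}, this shows that $\|M_0\|\lesssim rw/\sqrt n$.

\medskip\noindent\textbf{The martingale $M_1$.}
By \eqref{eq:sm},
\[
|a\t(H-H_i)b|\one_\cG\le\frac2n\,|a\t L\t G_iz_i|\;|z_i\t G_iF_ib+f_i\t b| .
\]
Conditionally on all observations other than $X_i$, the two factors have $\psi_2$ norms at most $Crw$ and $C$. So the left side has conditional $\psi_1$ norm at most $Crw/n$. By Jensen's inequality the same holds, up to a factor $2$, for the $i$th increment of $a\t M_1b$ given $X_1,\dots,X_{i-1}$. Apply (F2) and take a union bound over $1/4$-nets for $a$ and $b$, which give at most $9^{2k}$ pairs. For every $y\ge1$,
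\[
\p\bigg\{\|M_1\|>Crw\bigg(\sqrt{\frac{k+y}{n}}+\frac{k+y}{n}\bigg)\bigg\}\le e^{-y}.
\]
Integrating this tail and using $k+x\le n$ gives $(\E\|M_1\|^x)^{1/x}\lesssim rw\sqrt{(k+x)/n}$.

\medskip\noindent\textbf{Combining the bounds.}
By Minkowski's inequality and \eqref{eq:int}, the integral $\int w(\|M_0\|+\|M_1\|)\,d\theta$ has $L^x$ norm at most $C\sigma\sqrt{(k+x)/n}$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-x}$. Next, \eqref{eq:bad} gives $\E\|M_2\|\le2nr\,\p(\cG^c)\le2re^{-x}/n$. So $\int w\|M_2\|\,d\theta\lesssim\sigma/n$ except with probability $e^{-x}$. Intersecting these two events with $\cG$ and applying \eqref{eq:int} proves the proposition. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

By \eqref{eq:pilot}, $\lambda_k(\Sigma')$ is within a factor $1+\eta$ of $1$, and $A\approx_\eta\Lambda'$. Hence
\[
\|A\inv\|\lesssim1,\qquad\|A\inv-(\Lambda')\inv\|\lesssim\eta .
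\]
Both $\Sigma$ and $\Sigma'$ belong to $\cC$, so after rescaling, Lemma~\ref{lem:pert} applies to $\Sigma_{SS}$ and $\Sigma'_{SS}$ in either order. With $P:=I-UU\t$ and $b:=(1+\eta)\rho$, it gives
\[
\|QU\|\lesssim\eps,\qquad\|PV(\Lambda')^{1/2}\|\lesssim\eps,\qquad\|QU(\Lambda-bI)^{1/2}\|^2\lesssim\rho\eta^2/\gamma .
\]
For small $c$ we have $\|QU\|\le1/2$. Then $V\t U$ is invertible, $\Theta=Q\Theta$ is supported on $S$, and $\|Pv\|\ge\|v\|/2$ for all $v$ in the range of $Q$. Since $P\Theta=-PV$,
\begin{equation}\label{eq:theta}
\|\Theta\|\lesssim\|\Theta(\Lambda')^{1/2}\|\lesssim\eps .
\end{equation}

Next, $\Sigma\preceq bI+U(\Lambda-bI)U\t$, so $\|Q\Sigma Q\|\le b+C\rho\eta^2/\gamma\le(1+2\eta)\rho$. As $\mu\ge r/(1+\eta)$, we obtain $\|D\|\le(1+4\eta)r$. This is at most $\min(1,2r)$, because $r\le1-\gamma/2$ and $4\eta\le\gamma/2$.

The range of $V+\Theta$ is invariant under $\Sigma$, so $\Sigma(V+\Theta)=(V+\Theta)B$ for some $k\times k$ matrix $B$. Multiplying by $V\t$ gives $B=A+V\t\Sigma\Theta$. Multiplying by $Q$ gives $Q\Sigma V+Q\Sigma Q\Theta=\Theta B$. These two identities yield \eqref{eq:sylv} with
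\[
\cE=Q\Sigma Q\,\Theta\big(A\inv-(\Lambda')\inv\big)-\Theta V\t\Sigma\Theta A\inv .
\]
The first term has norm at most $C\rho\eps\eta$. For the second, note that $V\t\Sigma'\Theta=0$ and $\|Q\Sigma'Q\|\le2\rho$. By \eqref{eq:rel}, \eqref{eq:pilot} and \eqref{eq:theta},
\[
\|\Theta V\t\Sigma\Theta\|=\|\Theta V\t(\Sigma-\Sigma')\Theta\|\le\eta\,\|\Theta(\Lambda')^{1/2}\|\,\|(\Sigma')^{1/2}\Theta\|\lesssim\eta r\eps^2\le\rho\eps\eta .
\]
Since $\eta\asymp\gamma\eps/r$, we conclude that $\|\cE\|\lesssim\gamma r\eps^2$. \qed

\subsection{Proofs of Lemmas \ref{lem:w} and \ref{lem:reg}}

\begin{proof}[Proof of Lemma \ref{lem:w}]
Fix $j$ and put $\xi_t:=(\hat D_t-D)m_t$, so that $y_t-\bar y_t=\sum_{i<t}\xi_i$. Define the decreasing events
\[
\cA_t:=\{\|y_i-\bar y_i\|_\infty\le\tau_i\text{ for all }i\le t\}.
\]
The event $\cA_0$ always holds. Both $\cA_t$ and $m_t$ are determined by batches $0,\dots,t-1$.

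We first show that the two conclusions hold at time $t$ on $\cA_t$. Let $i\le t$. Soft thresholding moves each coordinate by at most $\tau_i$, so $\|g_i\|_\infty\le2\tau_i$. Also, each coordinate of $m_i$ lies between zero and the corresponding coordinate of $\bar y_i$, so $\|m_i\|^2\le m_i\t\bar y_i$. Put $M:=I-D$, $\bar m:=\sum_{i\le t}m_i$ and $\Phi:=\sum_{i\le t}\|m_i\|^2$. Lemma~\ref{lem:lin} gives $0\preceq M\preceq I$, and hence
\[
\Phi\le\sum_{i\le t}m_i\t\bar y_i=e_j\t\bar m-\frac12\bar m\t M\bar m+\frac12\sum_{i\le t}m_i\t Mm_i\le\sqrt{(t+1)\Phi}+\frac\Phi2 .
\]
Thus $\Phi\le4(t+1)$.

It remains to bound $\p(\cA_T^c)$. For $1\le t\le T$, each coordinate of $\sum_{i<t}\one_{\cA_i}\xi_i$ is a sum of martingale differences, one for each observation. Since $\|\Sigma^{1/2}Q\|^2/\mu=\|D\|\le2r$, an observation in batch $i$ contributes a difference of conditional $\psi_1$ norm at most $Cr\one_{\cA_i}\|m_i\|/n_i$. By the previous paragraph, $\sum_{i<t}\one_{\cA_i}\|m_i\|^2\le4t$ always holds, and the $n_i$ are nonincreasing. So (F2) shows that, except with probability $2e^{-6\ell}$, the coordinate is at most
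\[
Cr\sqrt t\bigg(\sqrt{\frac{\ell}{n_{t-1}}}+\frac{\ell}{n_{t-1}}\bigg)\le C'r^{(3-t)/2}\sqrt{\frac{t\ell}{\gamma n}}\le\tau_t
\]
in absolute value. Here we used $\ell\le\gamma n$ and chose $C_2\ge C'$. Take a union bound over the $p^2T\le e^{3\ell}$ choices of $j$, coordinate and $t$. On the resulting event, $\cA_{t-1}$ implies $\cA_t$ for every $t$, so $\cA_T$ holds for every $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Put $v:=Qm-V\Gamma\t m$ and $\hat A:=V\t\hat\Sigma^{(2)}V$. Then $v\t\Sigma V=0$, and so $v\t\Sigma v\le m\t Q\Sigma Qm\le2\rho\|m\|^2$. Moreover,
\[
m\t(\hat\Gamma-\Gamma)=v\t\hat\Sigma^{(2)}V\hat A\inv=\big[v\t(\hat\Sigma^{(2)}-\Sigma)VA^{-1/2}\big]\big[A^{1/2}\hat A\inv A^{1/2}\big]A^{-1/2}.
\]
Apply Lemma~\ref{lem:conc} to $L=[V,v]$ with $x=5\ell$. By \eqref{eq:rel}, the first bracket has norm at most $Cr\|m\|\sqrt{(k+\ell)/n}$. The second has norm at most $2$, and $\|A^{-1/2}\|\lesssim1$ by Lemma~\ref{lem:lin}.
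\end{proof}

\section{Background Material on Concentration and Testing}\label{app:back}

\begin{enumerate}
\item[(F1)] For $a\ge0$ and $0\le y<1$, we have $y^a(1-y)\le1/(1+a)$ and $\sum_{t\ge0}y^t/\sqrt{t+1}\lesssim(1-y)^{-1/2}$. The first follows by maximizing over $y$, and the second by splitting the sum at $t=1/(1-y)$.

\item[(F2)] \emph{Bernstein's inequality for martingales.} Let $\xi_i$ be real martingale differences whose conditional $\psi_1$ norms are bounded by predictable $b_i$. Suppose that $\sum_ib_i^2\le v$ and $\max_ib_i\le b$ almost surely, for constants $v,b$. Then
\[
\p\Big\{\Big|\sum_i\xi_i\Big|>C(\sqrt{vx}+bx)\Big\}\le2e^{-x}.
\]
Indeed, the conditional expectation of $e^{\theta\xi_i}$ is at most $e^{C\theta^2b_i^2}$ for $|\theta|\le c/b$ \citep[Proposition 2.7.1]{ver}, and Chernoff's bound applies to the resulting supermartingale.

\item[(F3)] The sample covariance of $n$ independent, mean-zero, isotropic, $K$-subgaussian vectors in $\R^d$ is within $C(\sqrt{(d+x)/n}+(d+x)/n)$ of $I$ in spectral norm, with probability at least $1-2e^{-x}$. For $k\le d$, a uniformly random $d\times k$ sign matrix has norm at most $C\sqrt d$ with probability at least $1/2$. It differs from a given sign matrix in at most $dk/4$ entries with probability at most $e^{-dk/8}$. See \citet[Theorems 4.6.1, 4.4.5 and 2.2.2]{ver}.

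\item[(F4)] \emph{Testing bounds} \citep[Chapter 2]{tsy}. Suppose $M\ge16$ parameters are pairwise $2\Delta$-separated in a pseudometric, and their laws have Kullback--Leibler divergence at most $\frac14\log M$ from one reference law. Then every estimator has error at least $\Delta$ with probability at least $1/2$ under one of them. Suppose instead that a parameter with law $P_*$ is $2\Delta$-separated from every member of a family, and that a mixture $\bar P$ over the family has $\chi^2(\bar P\|P_*)\le1$. Then the total variation distance is at most $1/2$, and the same conclusion holds with probability at least $1/4$.

\item[(F5)] The overlap $\nu$ of two independent uniform $d$-subsets of a set of size $q$ satisfies $\E e^{\theta\nu}\le\exp\{(d^2/q)(e^\theta-1)\}$ for $\theta\ge0$, by comparison with sampling with replacement \citep[Theorem 4]{hoef}.
\end{enumerate}

\end{document}
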